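\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\title{Removing watermarks when the random walk does not mix}
\author{Claude}
\date{Autonomous unpublished manuscript}

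\begin{document}
\maketitle

\begin{abstract}
The impossibility theorem for strong watermarking of generative models erases a watermark by running a quality-preserving random walk until it mixes. Walks measured on text mix slowly, which leaves open whether the attack needs mixing and whether slow mixing can be turned into a watermark. We answer both questions for every finite chain with a positive stationary law $\pi$. Let $0=\gamma_1\le\gamma_2\le\cdots$ be the eigenvalues of its Dirichlet form. At false-positive rate $\eps$, the eigenvalue that matters has index of order $1/\eps$. A walk of length $O(\log(1/\pi_{\min})/\gamma_{k+1})$ brings the detection probability of every scheme down to about $k\eps$, even if the chain is disconnected. Conversely, an explicit scheme with false-positive rate $1/k$ survives $\Omega(\gamma_k^{-1/2})$ steps, and $\Omega(1/\gamma_k)$ steps if the chain is lazy and reversible. For schemes that are statistically undetectable from $N$ responses, the index moves to $N^2/\eps$, and we show that this scale is the threshold for every model and every class of single-response attacks. For computationally undetectable schemes, polynomially many slow modes give no protection. In a topic model whose walk needs exponential time to mix, the best detection probability after $O(n^2)$ edits is $\min(1,m\eps)+o(1)$, where $n$ is the length and $m$ is the number of topics.
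\end{abstract}

\section{Introduction}\label{sec:intro}

A watermarking scheme uses a secret key $\kappa$ to choose both the response of a generative model and a set $A_\kappa$ of responses that its detector will flag. Any fixed response may be flagged with probability at most $\eps$ over the key, so $A_\kappa$ is a rare set. An attacker receives a watermarked response $X$ and edits it into a response $Z$ of acceptable quality. The scheme is called \emph{strong} if the detection probability
\[
\rho=\PP(Z\in A_\kappa)
\]
remains close to one.

\subsection*{The random-walk attack}
Zhang, Edelman, Francati, Venturi, Ateniese and Barak \cite{ZEF24} gave one attack that applies to all schemes. The attacker repeatedly proposes a random edit and keeps it if a quality oracle accepts the result. This defines a Markov chain on acceptable responses. After the chain has mixed, $Z$ is nearly independent of the key, and $\rho$ is at most about $\eps$. For a lazy reversible chain with spectral gap $\gamma_2$, this takes $O(\log(1/\pi_{\min})/\gamma_2)$ steps.

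The mixing hypothesis is disputed. Harel-Canada et al.\ \cite{HEC25} found that texts can be traced to their origin after hundreds of edits, and took this as evidence that strong watermarking may be possible after all. Two questions remain between these positions. Can the attack succeed against all schemes without mixing? And which failures of mixing yield a watermark that provably survives it?

\subsection*{A trace of origin is not a watermark}
Suppose that responses fall into $m$ topics, and that the walk mixes within each topic but never changes topic. It then retains a trace of its origin forever. A designer can let the key choose one topic, respond within it, and flag all of it. The false-positive rate of this scheme is $1/m$. With a hundred topics and a required rate of $10^{-6}$, the trace is of little use. What counts is the number of slow features, compared with $1/\eps$.

A general chain has no such decomposition. Its slow modes may vary continuously, or live on sets of exponentially small stationary mass, and the scheme is free to start the walk at the worst possible point. We show that the count of slow modes gives the answer nevertheless.

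\subsection*{What is proved}
There are three main results.
\begin{enumerate}
\item A \textbf{removal bound} (Section~\ref{sec:removal}). For every chain, every scheme and every $k$, a walk of random length less than $T$ achieves
\[
\sqrt\rho\le\sqrt{k\eps}+\sqrt{\frac{2+\log(1/\pi_{\min})}{T\gamma_{k+1}}}.
\]
Irreducibility, aperiodicity and reversibility are not needed.
\item A \textbf{matching watermark} (Section~\ref{sec:scheme}). The first $k$ eigenfunctions define a scheme with false-positive rate exactly $1/k$. For a lazy reversible chain it satisfies $\rho\ge(1-\gamma_k)^{2t}$ after $t$ steps, and for every chain it satisfies $\rho\ge1-2t^2\gamma_k$.
\item A \textbf{threshold for undetectable schemes} (Section~\ref{sec:undetectable}). Suppose that $N$ watermarked responses must be statistically close to $N$ responses of the original model. Then a class of attacks defeats all schemes precisely when some mixture of its members retains less than about $\log(N^2/\eps)$ nats of its input, in the sense of Definition~\ref{def:forget}. Against computationally undetectable schemes, the walk succeeds whenever it has only polynomially many slow modes.
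\end{enumerate}
Section~\ref{sec:example} works out a topic model and shows that the two gaps between the upper and lower bounds on the removal time cannot be closed.

\subsection{Notation}
Logarithms are natural. We write $\TV$ for total variation distance and $\KL$ for relative entropy. Unless stated otherwise, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\pi)$, and $\|\cdot\|_1$ to $L^1(\pi)$. Euclidean vectors have inner product $a\cdot b$ and length $|a|$. For a law $\nu$ and a kernel $W$, we put $\nu W(A)=\sum_x\nu(x)W(x,A)$.

\section{Related work and positioning}\label{sec:related}

\subsection*{Limits on robustness}
The closest result is that of \cite{ZEF24}. For lazy reversible chains, its mixing estimate is the case $k=1$ of Proposition~\ref{prop:exp}. We know of no earlier guarantee for this attack against all schemes that dispenses with mixing, and of no earlier converse. Other limits concern symbol corruption \cite{FGP26}, or asymptotic embedding rates \cite{MO03,JLL26}. Huang et al.\ \cite{HZZ23} describe the optimal single-response scheme against a given graph of perturbations by a linear program. Theorem~\ref{thm:threshold} also uses duality, and its main new content is the dependence on the number $N$ of responses.

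\subsection*{Constructions}
Undetectable watermarks were introduced in \cite{CGZ24}. Robustness to a limited amount of token-level editing is proved in \cite{KTHL24,CG24,GM24}, but a long walk can rewrite every token. Semantic watermarks \cite{Hou24} hash a sentence embedding, and retrieval defenses \cite{KSK23} compare a text with stored outputs. Our schemes are idealized relatives of these two methods, with a similarity measure derived from the attack itself.

\subsection*{Ingredients of the proofs}
Oberman \cite{Obe26} bounds the mass of a rare set along Langevin dynamics by Cauchy--Schwarz against its indicator, and for the Ornstein--Uhlenbeck process treats the slow and fast modes separately. We use both steps. Those bounds carry the $\chi^2$-divergence of the initial law, which can be exponentially large for a watermark, so we control the slow part by a pointwise envelope that is independent of the start. Entropy dissipation as a substitute for mixing is the method of locally stationary distributions \cite{LMR24}. Higher eigenvalues govern small-set expansion \cite{ABS15,LOT14} and sampling from data-based initializations \cite{KLV25}. The angular geometry of the spectral embedding in Section~\ref{sec:scheme} is taken from \cite{LOT14}. Section~\ref{sec:undetectable} uses a kernel version of the collision tester of \cite{GR00}, and a minimax argument of the kind used in one-shot channel coding \cite{Pol13}.

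\subsection*{Scope and limitations}
We fix a prompt, known to the detector, and a quality threshold. The quality oracle is taken as the definition of acceptability, so its errors, the second concern of \cite{HEC25}, are not addressed. The walk is an explicit attack, and it needs no knowledge of the eigenfunctions. The matching schemes do need such knowledge, and we do not claim that they are efficient in general. They show how far an impossibility theorem covering all schemes can extend. Finally, the spectral scheme is proved robust against walks that are not steered by the content of the responses. Steered attacks fall under Theorem~\ref{thm:threshold}, whose criterion is not spectral.

\section{Setup}\label{sec:setup}

\subsection*{The walk and its spectrum}
Let $\Y$ be the finite set of acceptable responses, with $M=|\Y|$. One proposed edit followed by the quality check is a Markov kernel $P$ on $\Y$; a rejected edit leaves the response unchanged. We assume only that $P$ has a stationary law $\pi$ with $\pi_{\min}=\min_y\pi(y)>0$. Put
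\[
L=2+\log(1/\pi_{\min}),\qquad Q(x,y)=\pi(x)P(x,y).
\]
Both marginals of $Q$ equal $\pi$, and the Dirichlet form is
\[
\cE(f)=\langle f,(I-P)f\rangle=\frac12\sum_{x,y}Q(x,y)\big(f(x)-f(y)\big)^2 .
\]
Let $0=\gamma_1\le\dots\le\gamma_M$ be the eigenvalues of $I-(P+P^*)/2$, with orthonormal eigenfunctions $f_1=1,f_2,\dots,f_M$. Set $\gamma_k=\infty$ for $k>M$. We call $P$ \emph{positive} if it is self-adjoint and positive semidefinite on $L^2(\pi)$. Lazy reversible chains and random-scan Gibbs samplers are positive.

For $1\le k\le M$, the spectral embedding and the \emph{leverage law} are
\[
F_k(y)=(f_1(y),\dots,f_k(y)),\qquad \ell_k(y)=\frac1k\,\pi(y)\,|F_k(y)|^2 .
\]
By orthonormality $\ell_k$ is a probability measure. Since $f_1=1$, the vector $F_k(y)$ is never zero.

\subsection*{Schemes}
A \emph{scheme} consists of a random key $\kappa$, a law $\mu_\kappa$ on $\Y$ from which responses are drawn independently, and a flagged set $A_\kappa\subseteq\Y$. Any coins of the detector are counted as part of the key. The scheme has \emph{false-positive rate} $\eps\in(0,1]$ if $\PP(y\in A_\kappa)\le\eps$ for every $y$. Consequently
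\begin{equation}\label{eq:fp}
\E\,q(A_\kappa)\le\eps\,q(\Y)\qquad\text{for every measure $q$ that does not depend on the key.}
\end{equation}
Until Section~\ref{sec:undetectable}, the laws $\mu_\kappa$ are unrestricted.

\subsection*{Attacks}
For a Markov kernel $W$ on $\Y$, the detection probability is $\rho(W)=\E\,\mu_\kappa W(A_\kappa)$. Our main attack stops the walk at a uniformly random time:
\[
W_T=\frac1T\sum_{t=0}^{T-1}P^t .
\]
Its error terms are expressed through
\begin{equation}\label{eq:theta}
\theta=\theta(k,T)=\sqrt{\frac{L}{T\gamma_{k+1}}},
\end{equation}
with $\theta=\infty$ if $\gamma_{k+1}=0$.

\section{Removal bound: detection probability before mixing}\label{sec:removal}

The law of the attacked response depends on the key through the starting point, so \eqref{eq:fp} does not apply to it directly. We show that, up to a small error, the laws from all starting points lie below the single measure $k\ell_k$.

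\subsection{A common envelope}

\begin{lemma}[slow modes of the root density]\label{lem:envelope}
Fix $1\le k\le M$ and $T\ge1$. For $x\in\Y$ let $u_x=\sqrt{W_T(x,\cdot)/\pi}$, and let $v_x=a_x\cdot F_k$ be its orthogonal projection onto the span of $f_1,\dots,f_k$. Then
\[
\|u_x-v_x\|\le\theta,\qquad \|u_x^2-v_x^2\|_1\le2\theta,\qquad \pi(y)\,v_x(y)^2\le k\,\ell_k(y)\quad\text{for all }y .
\]
\end{lemma}

\begin{proof}
\emph{Step 1 (entropy dissipation).} Let $g_t=P^t(x,\cdot)/\pi$ and $D_t=\sum_y\pi(y)g_t(y)\log g_t(y)\ge0$. Both $Q(y,z)g_t(y)$ and $Q(y,z)g_{t+1}(z)$ are probability measures on $\Y^2$. The first has marginals $\pi g_t$ and $\pi g_{t+1}$, so its relative entropy with respect to the second is $D_t-D_{t+1}$. Since $\KL(p\,\|\,p')\ge\sum(\sqrt p-\sqrt{p'})^2$,
\[
\sum_{y,z}Q(y,z)\Big(\sqrt{g_t(y)}-\sqrt{g_{t+1}(z)}\Big)^2\le D_t-D_{t+1}.
\]

\emph{Step 2 (time average).} Write $u=u_x$ and $u'=(T^{-1}\sum_{t=1}^Tg_t)^{1/2}$. The function $(a,b)\mapsto(\sqrt a-\sqrt b)^2$ is jointly convex, and $D_0=\log(1/\pi(x))$. Averaging Step 1 over $0\le t<T$ gives
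\[
\sum_{y,z}Q(y,z)\big(u(y)-u'(z)\big)^2\le\frac{\log(1/\pi(x))}{T}.
\]
Also $\|u-u'\|^2\le\|u^2-u'^2\|_1=\|g_0-g_T\|_1/T\le2/T$. Using $(a+b)^2/2\le a^2+b^2$, we conclude that $\cE(u)\le L/T$.

\emph{Step 3 (projection).} We have $\cE(u_x)\ge\gamma_{k+1}\|u_x-v_x\|^2$ if $k<M$, and $u_x=v_x$ if $k=M$. This proves the first claim. Since $\|v_x\|\le\|u_x\|=1$, Cauchy--Schwarz gives $\|u_x^2-v_x^2\|_1\le\|u_x-v_x\|\,\|u_x+v_x\|\le2\theta$. Finally $|a_x|=\|v_x\|\le1$, so $v_x(y)^2\le|F_k(y)|^2$.
\end{proof}

\begin{theorem}[removal without mixing]\label{thm:removal}
For every scheme with false-positive rate $\eps$, every $1\le k\le M$ and every $T\ge1$,
\[
\sqrt{\rho(W_T)}\le\sqrt{k\eps}+\sqrt{\frac{L}{T\gamma_{k+1}}}.
\]
\end{theorem}

\begin{proof}
For all $x$ and $A$, Lemma~\ref{lem:envelope} gives
\[
\sqrt{W_T(x,A)}=\|\one_Au_x\|\le\|\one_Av_x\|+\theta\le\sqrt{k\,\ell_k(A)}+\theta .
\]
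The right side does not depend on $x$. Take $A=A_\kappa$ and $x\sim\mu_\kappa$, and apply Minkowski's inequality and \eqref{eq:fp}.
\end{proof}

\subsection{Exponential decay for positive chains}

When the slow modes span an invariant subspace, the walk can have a fixed length and the error decays exponentially.

\begin{proposition}[fixed-length walk]\label{prop:exp}
If $P$ is positive, then for every scheme with false-positive rate $\eps$, every $1\le k<M$ and every $t\ge0$,
\[
\rho(P^t)\le k\eps+\frac{2(1-\gamma_{k+1})^t}{\sqrt{\pi_{\min}}}.
\]
\end{proposition}

\begin{proof}
We may assume $k\eps\le1$. Put $\delta=(1-\gamma_{k+1})^t/\sqrt{\pi_{\min}}$. By reversibility, the density $g_x=P^t(x,\cdot)/\pi$ is $P^t$ applied to $\one_{\{x\}}/\pi(x)$, a function of norm $\pi(x)^{-1/2}$. Its projection $w_x$ onto the span of $f_1,\dots,f_k$ therefore satisfies $\|g_x-w_x\|_1\le\|g_x-w_x\|\le\delta$.

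The $w_x$ span a space of dimension $r\le k$. Choose $w_{x_1},\dots,w_{x_r}$ with the largest absolute determinant in that space; this is a barycentric spanner \cite{AK08}. By Cramer's rule every $w_x$ is a combination of these with coefficients in $[-1,1]$. Hence $|w_x|\le w:=\sum_i|w_{x_i}|$ for all $x$, and $\|w\|_1\le k(1+\delta)$. Applying \eqref{eq:fp} to the measure $w\pi$ gives $\rho(P^t)\le\delta+k\eps(1+\delta)\le k\eps+2\delta$.
\end{proof}

\section{Spectral watermark: matching the removal bound}\label{sec:scheme}

The law $\ell_k$ that served as the attacker's envelope is also the right law for the designer. Let
\[
h_k(x,y)=\frac{\big(F_k(x)\cdot F_k(y)\big)^2}{|F_k(x)|^2\,|F_k(y)|^2}
\]
be the squared cosine of the angle between two embedded responses.

\begin{definition}[spectral scheme]\label{def:scheme}
The key is a pair $(c,U)$, where $c\sim\ell_k$ and $U$ is an independent uniform variable on $[0,1]$. The response is $c$, and the flagged set is $\{y:h_k(c,y)\ge U\}$.
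\end{definition}

An unedited response is always flagged. Corollary~\ref{cor:index} gives a version whose responses vary from query to query.

A \emph{branching attack} with $T$ edits starts from the response $X_0$ and draws $X_j\sim P(X_{i(j)},\cdot)$ for $j=1,\dots,T$, where the parents $i(j)<j$ are chosen in advance. It then returns any one of $X_0,\dots,X_T$. The final choice may use the detector, or even the key. This includes walks with arbitrary stopping rules, and the best of several walks.

\begin{theorem}[survival at the $k$th eigenvalue]\label{thm:scheme}
For $1\le k\le M$, the spectral scheme flags each fixed response with probability exactly $1/k$. Moreover:
\begin{enumerate}
\item[(a)] If $P$ is positive, then for all $t\ge0$,
\[
\rho(P^t)\ge\Big(\frac1k\sum_{i=1}^k(1-\gamma_i)^t\Big)^2\ge(1-\gamma_k)^{2t}.
\]
\item[(b)] For every $P$, a branching attack with $T$ edits returns an unflagged response with probability at most $2T^2\gamma_k$.
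\end{enumerate}
\end{theorem}

\begin{proof}
Write $F=F_k$ and $h=h_k$. Let $\E_\pi$ denote expectation when $X_0\sim\pi$.

\emph{Step 1 (false positives).} Orthonormality says that $\sum_x\pi(x)F(x)F(x)^\top=I_k$. So for every $y$,
\begin{equation}\label{eq:isotropy}
\sum_x\ell_k(x)h(x,y)=\frac1k\sum_x\pi(x)\frac{(F(x)\cdot F(y))^2}{|F(y)|^2}=\frac1k .
\end{equation}

\emph{Step 2 (positive chains).} Changing the initial law from $\ell_k$ to $\pi$ gives
\[
k\,\rho(P^t)=\E_\pi\frac{(F(X_0)\cdot F(X_t))^2}{|F(X_t)|^2}.
\]
Since $\E_\pi|F(X_t)|^2=k$, Cauchy--Schwarz yields
\[
\sum_{i=1}^k(1-\gamma_i)^t=\E_\pi\big[F(X_0)\cdot F(X_t)\big]\le\sqrt{k\,\rho(P^t)}\,\sqrt k .
\]

\emph{Step 3 (branching attacks).} The $X_j$ are independent of $U$, so the probability that some $X_j$ is unflagged equals
\[
\frac1k\,\E_\pi\Big[|F(X_0)|^2\max_j\big(1-h(X_0,X_j)\big)\Big].
\]
The quantity $|F(x)|^2(1-h(x,y))$ is the squared distance from $F(x)$ to the line spanned by $F(y)$, so it is at most $|F(x)-F(y)|^2$. By the triangle inequality along the tree and Cauchy--Schwarz,
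\[
\max_j|F(X_0)-F(X_j)|^2\le T\sum_{j=1}^T|F(X_{i(j)})-F(X_j)|^2 .
\]
Under $\E_\pi$ each pair $(X_{i(j)},X_j)$ has law $Q$. Each summand therefore has mean $2\sum_{i\le k}\gamma_i\le2k\gamma_k$, which proves (b).
\end{proof}

Define the \emph{removal time} $\tau(\eps)$ as the least $T$ such that $\rho(W_T)\le1/2$ for every scheme with false-positive rate $\eps$, or $\infty$ if there is none.

\begin{corollary}[removal time]\label{cor:time}
Let $1/M\le\eps\le1/4$, $k_+=\lceil1/\eps\rceil$ and $k_-=\lfloor1/(4\eps)\rfloor+1$. Then
\[
\frac1{2\sqrt{\gamma_{k_+}}}\le\tau(\eps)\le\Big\lceil\frac{25L}{\gamma_{k_-}}\Big\rceil .
\]
If $P$ is positive, then also $\tau(\eps)\ge1/(4\gamma_{k_+})$.
\end{corollary}

\begin{proof}
For the upper bound, Theorem~\ref{thm:removal} with $k=k_--1$ gives $\sqrt\rho\le\frac12+\frac15<2^{-1/2}$. For the lower bounds, Theorem~\ref{thm:scheme} with $k=k_+$ gives $\rho(W_T)\ge1-2T^2\gamma_{k_+}$, and $\rho(W_T)\ge1-2T\gamma_{k_+}$ in the positive case.
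\end{proof}

\begin{corollary}[the exact plateau]\label{cor:plateau}
Let $P$ be positive, and let $\rho^*(t,\eps)$ be the supremum of $\rho(P^t)$ over all schemes with false-positive rate $\eps$. For every $1\le k<M$,
\[
-2t\gamma_k\le\rho^*(t,\eps)-\min(1,k\eps)\le\frac{2(1-\gamma_{k+1})^t}{\sqrt{\pi_{\min}}}.
\]
\end{corollary}

\begin{proof}
The upper bound is Proposition~\ref{prop:exp}. For the lower bound use the spectral scheme. If $k\eps<1$, replace its flagged set by the empty set with probability $1-k\eps$.
\end{proof}

\begin{remark}[the geometric form]\label{rem:cheeger}
The conductance of a nonempty set $S$ is $Q(S,S^c)/\pi(S)$. It is unchanged by symmetrizing the chain, because $Q(S,S^c)=Q(S^c,S)$. Let $\Phi_k$ be the minimum, over $k$ disjoint nonempty sets, of their largest conductance. The higher-order Cheeger inequalities \cite{LOT14} state that $\gamma_k/2\le\Phi_k\le C\sqrt{\gamma_{2k}\log k}$ for $k\ge2$, with an absolute constant $C$. Up to polynomial factors in time and constant factors in $\eps$, a watermark can therefore resist the walk if and only if there are $1/\eps$ disjoint sets that barely expand.
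\end{remark}

\section{Undetectable watermarks: raising the threshold}\label{sec:undetectable}

We now fix the law $\mu$ of the original model on $\Y$. It need not equal $\pi$. A scheme is \emph{$(N,\eta)$-undetectable} if
\[
\TV\big(\E\,\mu_\kappa^{\otimes N},\,\mu^{\otimes N}\big)\le\eta .
\]
The computational notion of \cite{CGZ24} asks instead that no efficient tester can distinguish samples of $\mu_\kappa$ from samples of $\mu$. Under either notion, a watermark that favors some of a small number of slow features gives itself away.

\subsection{An efficient tester with two queries}

The following tester draws its own key $\kappa'$, independent of $\kappa$. It takes two responses $X_1,X_2$ from the source under test and two responses $X_1',X_2'$ from $\mu$. It applies $W_T$ independently to all four, obtaining $Z_i$ and $Z_i'$, and sets
\[
\Delta_i=\one\{Z_i\in A_{\kappa'}\}-\one\{Z_i'\in A_{\kappa'}\}.
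\]
It accepts with probability $(1+\Delta_1\Delta_2)/2$. Its advantage $\alpha$ is its acceptance probability for the watermarked source minus that for the source $\mu$.

\begin{theorem}[removal of computationally undetectable watermarks]\label{thm:efficient}
For every scheme with false-positive rate $\eps$, every $1\le k\le M$ and every $T\ge1$, we have $\alpha\ge0$ and
\[
\rho(W_T)\le\eps+k\sqrt{2\alpha}+8k\theta .
\]
\end{theorem}

\begin{proof}
\emph{Step 1 (the bias kernel).} Put $b(\kappa,\kappa')=(\mu_\kappa-\mu)W_T(A_{\kappa'})$. Given the keys, $\Delta_1$ and $\Delta_2$ are independent. Their mean is $b(\kappa,\kappa')$ for the watermarked source and zero for $\mu$. Hence $2\alpha=\E\,b(\kappa,\kappa')^2$. By \eqref{eq:fp}, $\rho(W_T)\le\eps+\E\,b(\kappa,\kappa)$.

\emph{Step 2 (low rank).} With $a_x$ as in Lemma~\ref{lem:envelope}, regard
\[
B_\kappa=\sum_x\big(\mu_\kappa(x)-\mu(x)\big)a_xa_x^\top,\qquad C_\kappa=\sum_{y\in A_\kappa}\pi(y)F_k(y)F_k(y)^\top
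\]
as vectors in $\mathbb R^{k^2}$. Replacing $W_T(x,y)$ by $\pi(y)v_x(y)^2$ in the definition of $b$ produces $B_\kappa\cdot C_{\kappa'}$. So the lemma gives $|b(\kappa,\kappa')-B_\kappa\cdot C_{\kappa'}|\le4\theta$ for every pair of keys.

\emph{Step 3 (from independent keys to equal keys).} Let $G=\E\,B_\kappa B_\kappa^\top$. Almost surely $B_\kappa$ lies in the range of $G$. Taking inverses on that range,
\[
\big(\E\,B_\kappa\cdot C_\kappa\big)^2\le\E|G^{-1/2}B_\kappa|^2\;\E|G^{1/2}C_\kappa|^2=\operatorname{rank}(G)\;\E(B_\kappa\cdot C_{\kappa'})^2 .
\]
The rank is at most $k^2$. Therefore $\E\,b(\kappa,\kappa)\le4\theta+k(\sqrt{2\alpha}+4\theta)$.
\end{proof}

\subsection{The threshold for an arbitrary class of attacks}

In this subsection an \emph{attack} is any substochastic kernel $W$ on $\Y$ that does not depend on the key. The missing mass is the probability of producing an unacceptable response. The \emph{escape probability} is
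\[
e(W)=\E\,\mu_\kappa W(\Y\setminus A_\kappa),
\]
which equals $1-\rho(W)$ for a Markov kernel. A class $\cW$ of attacks could consist, for example, of all adaptive strategies with a given budget of oracle calls. Since $e$ is linear in $W$, we may take $\cW$ to be closed and convex without changing $\sup_{W\in\cW}e(W)$.

\begin{definition}[forgetting probability]\label{def:forget}
For $R>0$, let
\[
\varphi_W(R)=\max_q\sum_{x,y}\mu(x)\min\{W(x,y),\,R\,q(y)\},\qquad\varphi_\cW(R)=\max_{W\in\cW}\varphi_W(R),
\]
where $q$ ranges over probability measures on $\Y$.
\end{definition}

Thus $\varphi_W(R)$ is the mass of the part of the attack whose log-likelihood ratio, relative to an output drawn without looking at the input, is at most $\log R$.

\begin{theorem}[the $N^2/\eps$ threshold]\label{thm:threshold}
Let $N\ge2$ and $\eps,\eta\in(0,1]$.
\begin{enumerate}
\item[(a)] For every attack $W$, every $R>0$ and every $(N,\eta)$-undetectable scheme with false-positive rate $\eps$,
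\[
e(W)\ge\varphi_W(R)-\eps-2\eta-200\,(\eps R/N^2)^{1/6}.
\]
\item[(b)] For every nonempty closed convex class $\cW$, there is an $(N,\eta)$-undetectable scheme with false-positive rate $\eps$ such that
\[
e(W)\le\varphi_\cW\big(N^2/(\eps\eta)\big)\qquad\text{for all }W\in\cW .
\]
\end{enumerate}
\end{theorem}

In particular, for every $\delta>0$,
\[
\varphi_\cW\Big(\delta^6\frac{N^2}\eps\Big)-\eps-2\eta-200\delta\;\le\;\inf_{\text{schemes}}\;\sup_{W\in\cW}e(W)\;\le\;\varphi_\cW\Big(\frac1\eta\,\frac{N^2}\eps\Big),
\]
and the lower bound is achieved by one attack that does not depend on the scheme.

\begin{proof}[Proof of (a)]
Put $z=\eps R/N^2$. We may assume $z\le1$. Set $d_0=z^{1/3}/\eps$ and $\xi=12z^{1/6}$.

\emph{Step 1 (truncation).} Let $q_0$ attain $\varphi_W(R)$, and put $V(x,y)=\min\{W(x,y),Rq_0(y)\}$. Choose a probability measure $q_1\ge\mu V$ and let $q=(q_0+q_1)/2$. In this proof, norms and inner products are those of $L^2(q)$. Define
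\[
\psi_x=V(x,\cdot)/q,\qquad\psi_\nu=\sum_x\nu(x)\psi_x,\qquad d(\nu)=\|\psi_\nu-\psi_\mu\|^2 .
\]
We have $0\le\psi_x\le2R$ and $0\le\psi_\mu\le2$, and each has $q$-integral at most one. Hence
\begin{equation}\label{eq:kernel}
0\le\langle\psi_x,\psi_{x'}\rangle\le2R,\qquad\|\psi_\mu\|^2\le2 .
\end{equation}

\emph{Step 2 (from $L^2$ distance to flagged mass).} Undetectability gives $\E\,\mu_\kappa V(\Y)\ge\varphi_W(R)-\eta$. Cauchy--Schwarz gives $\nu V(A)\le\mu V(A)+\sqrt{d(\nu)q(A)}$. Let $p=\PP(d(\mu_\kappa)>d_0)$. By \eqref{eq:fp} and Jensen's inequality,
\begin{equation}\label{eq:escape}
e(W)\ge\E\,\mu_\kappa V(\Y)-\E\,\mu_\kappa V(A_\kappa)\ge\varphi_W(R)-\eta-p-\eps-\sqrt{\eps d_0}.
\end{equation}

\emph{Step 3 (a collision statistic).} Take two disjoint batches of $N'=\lfloor N/2\rfloor\ge N/3$ samples from a law $\nu$. Let $G_1,G_2$ be the batch averages of $\psi_X-\psi_\mu$, and put $S=\langle G_1,G_2\rangle$. Write $g=\psi_\nu-\psi_\mu$ and $d=\|g\|^2$. Let $\Sigma$ be the covariance operator of $\psi_X$, and $w=\tr(\Sigma^2)/N'^2$. The batches are independent with second moment $g\otimes g+\Sigma/N'$, so
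\[
\E S=d,\qquad\Var S=\frac{2\langle g,\Sigma g\rangle}{N'}+w\le2d\sqrt w+w .
\]
For independent $X,X'\sim\nu$, the relation $0\preceq\Sigma\preceq\E\,\psi_X\otimes\psi_X$ and \eqref{eq:kernel} give
\[
\tr(\Sigma^2)\le\E\langle\psi_X,\psi_{X'}\rangle^2\le2R\,\|\psi_\nu\|^2\le2R(4+2d).
\]
Thus $w\le72R(1+d)/N^2$.

\emph{Step 4 (the test).} Accept when $S>d_0/2$. Note that
\[
\frac{72R}{N^2}\Big(\frac1{d_0}+\frac1{d_0^2}\Big)=72\big(z^{2/3}+\eps z^{1/3}\big)\le\xi^2 .
\]
If $\nu=\mu$, Chebyshev's inequality bounds the acceptance probability by $4w/d_0^2\le4\xi^2$. If $d(\nu)>d_0$, then $w/d^2\le\xi^2$, and the rejection probability is at most $4\Var S/d^2\le8\xi+4\xi^2$. Undetectability now gives $p\le\eta+8\xi+8\xi^2$. Since $p\le1$, it follows that $p\le\eta+16\xi$. Substitute this in \eqref{eq:escape} and use $16\xi+\sqrt{\eps d_0}=193z^{1/6}$.
\end{proof}

\begin{proof}[Proof of (b)]
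\emph{Step 1 (one similarity test for all attacks).} Let $R=N^2/(\eps\eta)$. Since $\min\{a,b\}=\min_{h\in[0,1]}((1-h)a+hb)$,
\begin{equation}\label{eq:game}
\varphi_\cW(R)=\max_{W\in\cW,\,q}\;\min_{h:\Y^2\to[0,1]}\;\sum_{x,y}\mu(x)\Big[\big(1-h(x,y)\big)W(x,y)+R\,h(x,y)\,q(y)\Big].
\end{equation}
The objective is affine in $h$ and in $(W,q)$, and both range over compact convex sets. By the minimax theorem there is an $h$ with
\[
\max_{W\in\cW}\sum_{x,y}\mu(x)W(x,y)\big(1-h(x,y)\big)+R\max_y\sum_x\mu(x)h(x,y)=\varphi_\cW(R)\le1 .
\]
Both terms are nonnegative. So the first is at most $\varphi_\cW(R)$, and $\sum_x\mu(x)h(x,y)\le1/R$ for all $y$.

\emph{Step 2 (codebook).} Let $J=\lfloor N^2/\eta\rfloor\ge N^2/(2\eta)$. The key consists of independent samples $c_1,\dots,c_J\sim\mu$ and an independent uniform $U\in[0,1]$. Each response is $c_j$ for a fresh uniform index $j$. Flag $y$ if $h(c_j,y)\ge U$ for some $j$.

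The false-positive rate is at most $J/R\le\eps$. Among $N$ responses an index repeats with probability at most $N^2/(2J)\le\eta$, and given distinct indices the responses have law $\mu^{\otimes N}$. Finally, an attack that turns $c_j$ into $y$ escapes only if $h(c_j,y)<U$. The probability of this is bounded by the first term in Step 1.
\end{proof}

\subsection{Consequences for the walk}

\begin{corollary}[the eigenvalue of index $N^2/\eps$]\label{cor:index}
Let $1\le k\le M$ and $N\ge2$. For every model $\mu$ and every $(N,\eta)$-undetectable scheme with false-positive rate $\eps$,
\[
\rho(W_T)\le\eps+2\eta+2\theta+200\,(\eps k/N^2)^{1/6}.
\]
Conversely, if $k\ge N^2/(\eps\eta)$, the model $\mu=\ell_k$ has such a scheme that satisfies bounds (a) and (b) of Theorem~\ref{thm:scheme}.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:envelope} with $q=\ell_k$ gives $\varphi_{W_T}(k)\ge1-2\theta$, and Theorem~\ref{thm:threshold}(a) applies. For the converse, use the codebook above with $h=h_k$. Its false-positive rate is at most $J/k\le\eps$ by \eqref{eq:isotropy}. Its response $c_j$ has law $\ell_k$, and its flagged set contains that of the spectral scheme with key $(c_j,U)$.
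\end{proof}

For the next statement, consider chains indexed by $n$ with $L\le n^{O(1)}$. \emph{Negligible} means $n^{-\omega(1)}$. A \emph{computationally undetectable} scheme has polynomial-time key generation and detection, and every polynomial-time tester with sampling access to $P$ and $\mu$ has negligible advantage.

\begin{corollary}[dichotomy]\label{cor:dichotomy}
Exactly one of the following holds.
\begin{enumerate}
\item[(i)] For some integer $c\ge1$ and all large $n$, $\gamma_{n^c}\ge n^{-c}$. Then for every $c'$ there is a polynomial $T$ with the following property. Every scheme that has negligible false-positive rate, or is computationally undetectable, satisfies $\rho(W_T)\le\eps+n^{-c'}$ for large $n$.
\item[(ii)] There is no such $c$. Then, along a subsequence, there are a model and an $(N,\eta)$-undetectable scheme with $N$ superpolynomial and $\eps,\eta$ negligible, from which every branching attack with polynomially many edits escapes with negligible probability.
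\end{enumerate}
\end{corollary}

\begin{proof}
In case (i), apply Theorem~\ref{thm:removal} or Theorem~\ref{thm:efficient} with $k=\min(n^c,M)$ and $T$ so large that $8k\theta\le n^{-c'}/2$. In case (ii), choose $2\le n_1<n_2<\cdots$ such that $k=n_c^{\,c}$ satisfies $\gamma_k<1/k$ at $n=n_c$. For large $c$ apply Corollary~\ref{cor:index} with $N=\lfloor k^{1/4}\rfloor$ and $\eps=\eta=k^{-1/4}$. An attack with at most $k^{1/4}$ edits escapes with probability at most $2k^{-1/2}$.
\end{proof}

\subsection{A prescribed model: small-set expansion}

The converse in Corollary~\ref{cor:index} chooses the model. For a prescribed model, slow modes help only if they cover its mass. We make this precise when $\mu=\pi$, as happens when edits resample from the model's own conditional laws. For $s,a>0$ define
\[
\Psi(s,a)=\min\Big\{1-\sum_i\pi(S_i)+a\sum_iQ(S_i,S_i^c)\Big\},
\]
where the minimum is over possibly empty families of disjoint sets with $\pi(S_i)\le s$. Thus $\Psi(s,a)=1$ exactly when every nonempty set of mass at most $s$ has conductance at least $1/a$. It is near zero when small sets of much lower conductance cover most of the mass.

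\begin{theorem}[forgetting and small-set expansion]\label{thm:sse}
Let $\mu=\pi$, and let $\cW_T$ be the convex hull of $I,P,\dots,P^T$. For all $R,s,a>0$,
\[
\Psi(1/R,a)-3a\sqrt{L/T}\;\le\;\varphi_{W_T}(R)\;\le\;\varphi_{\cW_T}(R)\;\le\;\Psi(s,T)+Rs .
\]
\end{theorem}

Together with Theorem~\ref{thm:threshold}, this says that an undetectable watermark for $\pi$ resists the walk exactly when most of $\pi$ splits into non-expanding sets of mass $O(\eps/N^2)$, up to polynomial factors in time.

\begin{proof}
\emph{Step 1 (upper bound).} Given a family $(S_i)$, use in \eqref{eq:game} the function $h(x,y)$ that indicates whether $x$ and $y$ lie in a common $S_i$. A stationary walk starts in $S_i$ and leaves it within $T$ steps with probability at most $T\,Q(S_i,S_i^c)$. So the first term of \eqref{eq:game} is at most $1-\sum_i\pi(S_i)+T\sum_iQ(S_i,S_i^c)$. The second is at most $Rs$.

\emph{Step 2 (neighbors have similar futures).} We use entropy increments as in \cite{BDKY15}. Let $H_t$ be the Shannon entropy of $P^t(x,\cdot)$, averaged over $x\sim\pi$. Expanding the logarithm shows that
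\[
\sum_{x,x'}Q(x,x')\KL\big(P^t(x',\cdot)\,\|\,P^{t+1}(x,\cdot)\big)=H_{t+1}-H_t .
\]
These increments sum over $0\le t<T$ to $H_T\le\log M\le L$. By convexity and Pinsker's inequality, the $Q$-average of $\TV(W_T(x',\cdot),PW_T(x,\cdot))$ is at most $\sqrt{L/(2T)}$. Also $\TV(PW_T(x,\cdot),W_T(x,\cdot))\le1/T$. Since $L\ge2$,
\[
\sum_{x,x'}Q(x,x')\TV\big(W_T(x,\cdot),W_T(x',\cdot)\big)\le\tfrac32\sqrt{L/T}.
\]

\emph{Step 3 (rounding).} Any finite family of laws on a finite set can be coupled so that each two of the variables differ with probability at most twice the total variation distance of their laws \cite{KT02}. Couple $Z_x\sim W_T(x,\cdot)$, $x\in\Y$, in this way. Let $S_y=\{x:Z_x=y\}$, and keep the sets $S_y$ of mass at most $1/R$. By Step 2, the expected sum of $Q(S_y,S_y^c)$ is at most $3\sqrt{L/T}$.

Stationarity gives $\E\,\pi(S_y)=\pi(y)$, so $\PP(\pi(S_y)>1/R)\le R\pi(y)$. The expected uncovered mass is therefore
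\[
\sum_{x,y}\pi(x)\,\PP\big(Z_x=y,\ \pi(S_y)>1/R\big)\le\sum_{x,y}\pi(x)\min\{W_T(x,y),R\pi(y)\}\le\varphi_{W_T}(R).
\]
Some outcome of the coupling thus witnesses $\Psi(1/R,a)\le\varphi_{W_T}(R)+3a\sqrt{L/T}$.
\end{proof}

\section{Sharpness and worked example: topics and masked resampling}\label{sec:example}

\subsection{A walk that needs exponential time to mix}

Let $n$ be large, $\Y=\{0,1\}^n$ and $2\le m\le e^{n/200}$. By the Gilbert--Varshamov bound there are centers $z_1,\dots,z_m$ at pairwise Hamming distance at least $n/4$. The model $\mu=\pi$ picks a uniform topic $I\in\{1,\dots,m\}$ and flips each bit of $z_I$ independently with probability $1/20$. An edit masks a uniformly random position and refills it from its conditional law under $\pi$. This kernel is an average of orthogonal projections, so it is positive. Also $\pi_{\min}\ge20^{-n}$.

There are at most $m$ slow modes, by the mixture argument of \cite{KLV25}. Conditioning on the topic and applying the Efron--Stein inequality,
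\[
\cE(f)=\frac1n\sum_j\E\Var(f\mid X_{-j})\ge\frac1n\sum_j\E\Var(f\mid X_{-j},I)\ge\frac1n\E\Var(f\mid I).
\]
The right side equals $\|f\|^2/n$ when all $m$ topic means of $f$ vanish. Hence $\gamma_{m+1}\ge1/n$.

The first $m$ modes are exponentially slow. Let $S_i$ be the set of points at distance less than $n/8$ from $z_i$; these sets are disjoint. By Hoeffding's inequality, at least $n/8-1$ bits are flipped with probability at most $e^{-n/100}$. A point outside all the $S_i$, or one from which a single edit can leave its $S_i$, has distance at least $n/8-1$ from every center. Therefore
\begin{equation}\label{eq:topics}
\frac1{2m}\le\pi(S_i)\le\frac2m,\qquad1-\sum_i\pi(S_i)\le e^{-n/100},\qquad\sum_iQ(S_i,S_i^c)\le e^{-n/100}.
\end{equation}
By Remark~\ref{rem:cheeger}, $\gamma_2\le\gamma_m\le4e^{-n/200}$. The walk keeps its topic for exponentially long, and a guarantee based on mixing requires exponentially many edits.

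\subsection{What survives}

For unrestricted schemes, Corollary~\ref{cor:plateau} gives
\[
\rho^*(t,\eps)=\min(1,m\eps)+o(1)\qquad\text{for }2n^2\le t\le e^{n/400}.
\]
For $(N,\eta)$-undetectable schemes, Corollary~\ref{cor:index} with $T=n^3$ gives
\[
\rho(W_T)\le\eps+2\eta+200\,(m\eps/N^2)^{1/6}+o(1).
\]
In the other direction, combine Theorems~\ref{thm:threshold}(b) and~\ref{thm:sse} with \eqref{eq:topics} and $s=2/m$. They give an $(N,\eta)$-undetectable scheme with false-positive rate $\eps$ and
\[
\rho(P^t)\ge1-\frac{2N^2}{\eta\,m\eps}-o(1)\qquad\text{for all }t\le e^{n/400}.
\]
So the number of topics needed is of order $1/\eps$ for an unrestricted watermark, and of order $N^2/\eps$ for an undetectable one.

\subsection{The two gaps in the removal time}

Fix $\eps\le1/4$ and let $M\to\infty$. The factor $L$ in Corollary~\ref{cor:time} is needed. For the lazy walk on a $3$-regular expander, $\gamma_2$ is bounded below. The scheme that returns a uniformly random vertex and flags the ball of radius $t$ around it has false-positive rate at most $4^t/M$. Hence $\tau(\eps)=\Omega(\log M)=\Omega(L)$.

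The square root for nonreversible chains is also needed. For the rotation $y\mapsto y+1$ on $\mathbb Z/M\mathbb Z$, the eigenvalues are $1-\cos(2\pi j/M)$, so $\gamma_{k_+}=\Theta(M^{-2})$. The kernel $W_M$ returns a uniform point, so $\tau(\eps)\le M$.

\section{Summary}\label{sec:summary}

The random-walk attack does not need to mix. Once all but $k$ modes have relaxed, no scheme is detected with probability much above $k\eps$ (Theorem~\ref{thm:removal}). Conversely, $k$ slow modes always support a watermark with false-positive rate $1/k$ (Theorem~\ref{thm:scheme}). For positive chains with a separated spectrum, the optimal detection probability is $\min(1,k\eps)$ up to small errors (Corollary~\ref{cor:plateau}).

Undetectability raises the number of slow modes required to order $N^2/\eps$ in the statistical setting, and beyond every polynomial in the computational one (Corollaries~\ref{cor:index} and~\ref{cor:dichotomy}). The scale $N^2/\eps$ is the threshold for every model and every class of single-response attacks (Theorem~\ref{thm:threshold}). An experiment that identifies the origin of an edited text among a few candidates therefore refutes mixing but does not establish robustness. Robustness requires a test of origin whose false-match rate is of order $\eps$, or $\eps/N^2$ if the watermark is to be statistically undetectable.

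\end{document}
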